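\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{result}{Result}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}

\title{q-means by sampling: A short proof of the q-means theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Clustering is a standard test case for quantum machine learning. The q-means theorem of Kerenidis, Landman, Luongo and Prakash states that, for $N$ vectors in $\R^d$ stored in QRAM, one iteration of a $\delta$-robust version of $k$-means can be performed in time polylogarithmic in $N$. We give an elementary proof. The algorithm averages a uniform sample, and the analysis applies Markov's inequality to one potential function, which controls the error of a centroid and the number of samples in its cluster at the same time. The running time is $\Ot(k^2d\eta/\delta^2)$ per iteration, where $\eta$ is the largest square norm of a data point. This implies both the general bound of the q-means theorem and its bound for well-clusterable datasets. If the data can be accessed only through state preparation unitaries, the same analysis gives $\Ot(k^2d\eta^2/\delta^3)$, which again implies both bounds.
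\end{abstract}

\section{Introduction}

On large datasets, the cost of a learning algorithm is often dominated by its passes over the data. Quantum machine learning aims to avoid these passes. For clustering, the best known result of this kind is the q-means theorem of Kerenidis, Landman, Luongo and Prakash \cite[Theorem 5.1]{KLLP}. Let $V\in\R^{N\times d}$ be stored in QRAM, with rows satisfying $1\le\norm{v_i}^2\le\eta$, and suppose that the $k$ clusters have size $\Omega(N/k)$. The theorem says that centroids consistent with $\delta$-$k$-means, defined below, can be computed with high probability in time
\begin{equation}\label{general}
\Ot\left(kd\frac{\eta}{\delta^2}\kappa(V)\Big(\mu(V)+k\frac{\eta}{\delta}\Big)+k^2\frac{\eta^{1.5}}{\delta^2}\kappa(V)\mu(V)\right)
\end{equation}
per iteration. Here $\kappa(V)\ge1$ is the condition number, $\mu(V)>0$ is a normalization factor from quantum linear algebra, and $\Ot$ hides polylogarithmic factors. For a class of datasets that they call well-clusterable, the same authors obtain \cite[Theorem 5.2]{KLLP}
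\begin{equation}\label{wellclustered}
\Ot\left(k^2d\frac{\eta^{2.5}}{\delta^3}+k^{2.5}\frac{\eta^2}{\delta^3}\right).
\end{equation}
In this paper we derive both bounds from one short lemma about sample averages, which we prove from first principles.

\subsection{Related work}

The proof in \cite{KLLP} estimates distances in superposition, obtains the centroid states and their norms by quantum linear algebra, and reads the states by tomography. It needs a consistent form of phase estimation so that repeated runs assign the same labels. The bound \eqref{wellclustered} requires a further low-rank analysis of $V$.

Cornelissen, Doriguello, Luongo and Tang \cite{CDLT} showed that the polylogarithmic dependence on $N$ can be achieved classically. They estimate the size of each cluster from one sample, using a Chernoff bound, and the sum of its points from a second, norm-weighted sample, using Freedman's inequality. They then bound the error of the quotient. The running time is $\Ot(k^3d\norm{V}_F^2/(N\delta^2))$.

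The closest work, and the simplest analysis that we know, is by Chen et al.\ \cite{Chen}. They run one step of $k$-means on a uniform mini-batch, and this is also the algorithm that we use. Their proof bounds the number of samples in each cluster by a Chernoff bound, bounds a weighted sum of square errors by a variance computation and Markov's inequality, and converts this into a bound for each centroid. The result holds with probability $9/10$, and is amplified by repeating the algorithm and taking a high-dimensional median. The running time is $\Ot(k^3d\phi/\delta^2+k^2d)$, where $\phi\le\eta$ is the average square distance of a point to the mean of its cluster.

These two running times involve finer parameters than $\eta$, but as stated they do not imply \eqref{general}, because they are cubic in $k$. One could save a factor of $k$ in \cite{Chen} by applying the variance bound and the median to each cluster separately, which keeps the counting and amplification stages. Both papers also give quantum algorithms with a better dependence on $\delta$, based on multivariate quantum mean estimation and on access to the entries of $V$.

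Our ingredients have earlier sources. Approximating a centroid by a sample mean goes back to Inaba, Katoh and Imai \cite{IKI}, and mini-batch $k$-means to Sculley \cite{Sculley}. The use of $\cosh\norm{\cdot}$ for sums of random vectors is taken from Pinelis \cite{Pinelis}. Claim \ref{cosh} is the one-step form of a known moment bound (see \cite[Eq.~(8)]{JS}), and we prove it by Hoeffding's chord argument \cite{Hoeffding}. What we add is the analysis of an iteration by a single potential that includes the random number of samples. It removes the counting stage, the conversion between error measures and the amplification, and it is flexible enough to cover the state preparation model of \cite{KLLP}.

\subsection{The $k$-means algorithm}

A labelling $\ell:[N]\to[k]$ of the points $v_1,\dots,v_N$ defines clusters and their means,
\[
\mathcal C_j=\{i:\ell(i)=j\},\qquad m_j=\frac1{|\mathcal C_j|}\sum_{i\in\mathcal C_j}v_i .
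\]
Given centroids $c_1,\dots,c_k$, an iteration of $k$-means \cite{Lloyd} labels each point by its nearest centroid and replaces $c_j$ by $m_j$. We break ties in favour of the smallest index. An iteration takes time $O(kNd)$.

\subsection{$\delta$-$k$-means}

The robust version introduced in \cite{KLLP} allows an error in both steps. Call a labelling \emph{admissible} if
\[
\norm{v_i-c_{\ell(i)}}^2\le\min_{j}\norm{v_i-c_j}^2+\delta\qquad\text{for all }i\in[N].
\]
New centroids $c'_1,\dots,c'_k$ are \emph{consistent with $\delta$-$k$-means} if the means of some admissible labelling satisfy $\norm{c'_j-m_j}<\delta/2$ for all $j$. The nearest-centroid labelling is always admissible.

\subsection{Our results}

We read the q-means theorem as the assertion that the stated output can be produced from the stated input in the stated time. We prove it with a simpler algorithm, and we do not reanalyse the circuit of \cite{KLLP}. The hypotheses are those of \cite{KLLP} and are recalled in Section \ref{model}.

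\begin{result}
For $V$ stored in QRAM, centroids consistent with $\delta$-$k$-means can be computed with high probability in time $\Ot(k^2d\eta/\delta^2)$ per iteration. This is within both \eqref{general} and \eqref{wellclustered}.
\end{result}

The complete proof is in Section \ref{analysis}. It uses the QRAM only as a memory from which entries can be read. The authors of \cite{KLLP} remark that their algorithm also applies when the data points are states prepared by quantum circuits, in which case the entries cannot be read. Section \ref{states} shows that the same lemma covers this setting.

\begin{result}
Given only the norms $\norm{v_i}$ and unitaries that prepare the states $\ket{v_i}$ in polylogarithmic time, a quantum algorithm achieves the same guarantee in time $\Ot(k^2d\eta^2/\delta^3)$ per iteration. This too is within both \eqref{general} and \eqref{wellclustered}.
\end{result}

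\section{Quantum preliminaries}

For nonzero $x\in\R^d$ we write $\ket x=\norm{x}^{-1}\sum_a x_a\ket a$, and $e_1,\dots,e_d$ is the standard basis. As usual, an arithmetic operation or the choice of a uniform index in $[N]$ costs $\Ot(1)$. The phrase ``stored in QRAM'' refers to the following data structure.

\begin{theorem}[QRAM data structure {\cite[Appendix]{KP16}}]\label{qram}
A matrix $V\in\R^{N\times d}$ can be kept in a classical data structure in which writing an entry, reading an entry and reading the norm of a row take time $\mathrm{polylog}(Nd)$. With quantum access to this structure, the map $\ket i\ket0\mapsto\ket i\ket{v_i}$ takes time $\mathrm{polylog}(Nd)$.
\end{theorem}

The next theorem is needed only for Result 2.

\begin{theorem}[Amplitude estimation {\cite[Theorem 12]{BHMT}}]\label{ae}
Let $A$ be a unitary, and let $q$ be the probability that the first qubit of $A\ket0$ is measured to be $1$. For every positive integer $P$, with $O(P)$ controlled uses of $A$ and $A^{-1}$ one can output $\tilde q$ such that $|\tilde q-q|\le2\pi\sqrt{q(1-q)}/P+\pi^2/P^2$ with probability at least $8/\pi^2$.
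\end{theorem}

\section{Modelling the dataset}\label{model}

Throughout, $1\le\norm{v_i}^2\le\eta$ for all $i$. We also keep the standing assumption of \cite[Sections 3 and 4.4]{KLLP} that clusters have size $\Omega(N/k)$, and give its constant a name.

\begin{assumption}\label{balanced}
For a given constant $\alpha\in(0,1]$, in each iteration every cluster of the labelling used by the algorithm has at least $\alpha N/k$ points.
\end{assumption}

Every mean of data points has norm at most $\sqrt\eta$. So if $\delta>2\sqrt\eta$, the zero vectors are valid new centroids and there is nothing to compute. We therefore assume $\delta\le2\sqrt\eta$. Since $\eta\ge1$, this gives
\begin{equation}\label{range}
\eta/\delta^2\ge1/4\qquad\text{and}\qquad\eta/\delta\ge1/2 .
\end{equation}

\section{The algorithm}

Algorithm \ref{alg} performs one iteration. The initial centroids and the stopping rule are chosen as in $\delta$-$k$-means.

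\begin{algorithm}[ht]
\caption{One iteration by sampling.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data matrix $V$, centroids $c_1,\dots,c_k$, sample size $b$.
\ENSURE New centroids $c'_1,\dots,c'_k$.
\FOR{$b$ independent rounds}
\STATE \textbf{Step 1: Sampling.} Draw $i\in[N]$ uniformly.
\STATE \textbf{Step 2: Cluster assignment.} Let $J=\ell(i)$ be the index of the centroid nearest to $v_i$.
\STATE \textbf{Step 3: Readout.} Let $X=v_i$ and record the pair $(J,X)$.
\ENDFOR
\STATE \textbf{Step 4: Centroid update.} Let $c'_j$ be the average of the recorded vectors with label $j$, or $0$ if there are none.
\end{algorithmic}
\end{algorithm}

For a norm bound $R$ and a failure probability $\Delta\in(0,1)$, we will use the sample size
\[
b(R,\Delta)=\left\lceil\frac{64\,kR^2}{\alpha\,\delta^2}\ln\frac{2k}{\Delta}\right\rceil .
\]

\section{Analysis}\label{analysis}

\begin{theorem}[q-means]\label{main}
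Let $V\in\R^{N\times d}$ be stored in QRAM and satisfy the hypotheses of Section \ref{model}. With probability at least $1-\Delta$, Algorithm \ref{alg} with $b=b(\sqrt\eta,\Delta)$ outputs centroids consistent with $\delta$-$k$-means. Its running time is
\[
\Ot\left(k^2d\,\frac{\eta}{\delta^2}\log\frac{2k}\Delta\right),
\]
which is within \eqref{general} for every inverse polynomial $\Delta$.
\end{theorem}

Using failure probability $\Delta/(2t^2)$ in the $t$-th iteration makes an entire run consistent with probability at least $1-\Delta$. We prove correctness in Section \ref{error} and the time bound in Section \ref{runtime}.

\subsection{Error analysis}\label{error}

\begin{claim}\label{cosh}
Let $x\in\R^d$, and let $Y$ be a random vector with $\E Y=0$ and $\norm Y\le\lambda$. Then
\[
\E\cosh\norm{x+Y}\le\cosh\norm x\cdot\cosh\lambda .
\]
\end{claim}

\begin{proof}
The function $f(z)=\cosh\sqrt z=\sum_{n\ge0}z^n/(2n)!$ is increasing and convex for $z\ge0$. Let $a=\norm x$ and $Z=a^2+2\langle x,Y\rangle+\lambda^2$, so that $\norm{x+Y}^2\le Z$. The variable $Z$ lies in the interval $[(a-\lambda)^2,(a+\lambda)^2]$ and its mean is the midpoint. Bounding $f$ by its chord on this interval gives
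\[
\E\cosh\norm{x+Y}\le\E f(Z)\le\frac{\cosh(a-\lambda)+\cosh(a+\lambda)}2=\cosh a\cdot\cosh\lambda. \qedhere
\]
\end{proof}

\begin{lemma}[Sample averages]\label{averages}
Let $(J,X)\in[k]\times\R^d$ be a random pair with $\norm X\le R$ and $\Pr[J=j]\ge\alpha/k$ for all $j$, and let $0<\delta\le2R$. Draw $b=b(R,\Delta)$ independent copies. With probability at least $1-\Delta$, every label $j$ occurs, and the average of the vectors with label $j$ is at distance less than $\delta/2$ from $\E[X\mid J=j]$.
\end{lemma}

\begin{proof}
Fix $j$, and put $m=\E[X\mid J=j]$ and $\lambda=\delta/(4R)\le1/2$. To each sample with label $j$ associate the vector $Y=\frac{\lambda}{2R}(X-m)$. Conditioned on the label being $j$, it has mean zero and norm at most $\lambda$. As the samples arrive, let $n$ be the number with label $j$ so far, let $S$ be the sum of their vectors $Y$, and define
\[
\Phi=e^{-\lambda^2n}\cosh\norm S .
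\]

Initially $\Phi=1$. A sample with another label leaves $\Phi$ unchanged. By Claim \ref{cosh}, whatever the earlier samples were, a sample with label $j$ multiplies $\Phi$ in expectation by at most
\[
e^{-\lambda^2}\cosh\lambda\le e^{-\lambda^2/2}\le1-\lambda^2/4 .
\]
Each sample has label $j$ with probability at least $\alpha/k$, so after $b$ samples
\[
\E\Phi\le\Big(1-\frac{\alpha\lambda^2}{4k}\Big)^b\le\exp\Big(-\frac{\alpha\delta^2b}{64kR^2}\Big)\le\frac\Delta{2k}.
\]

Suppose the conclusion fails for $j$. Then either $n=0$, or the average is at distance at least $\delta/2$ from $m$. In both cases $\norm S\ge\frac\lambda{2R}\cdot\frac\delta2\cdot n=\lambda^2n$, and hence $\Phi\ge1/2$, because $\cosh u\ge e^u/2$. By Markov's inequality this has probability at most $\Delta/k$. A union bound over $j$ completes the proof.
\end{proof}

In Algorithm \ref{alg} we have $(J,X)=(\ell(i),v_i)$ for a uniform $i$. Thus $\norm X\le\sqrt\eta$, $\Pr[J=j]=|\mathcal C_j|/N\ge\alpha/k$ and $\E[X\mid J=j]=m_j$. By Lemma \ref{averages}, with probability at least $1-\Delta$ we have $\norm{c'_j-m_j}<\delta/2$ for all $j$. Since $\ell$ is admissible, the output is then consistent with $\delta$-$k$-means.

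\subsection{Runtime analysis}\label{runtime}

A round reads $d$ entries and computes $k$ distances, in time $\Ot(kd)$. The averages cost $\Ot((b+k)d)$. The total is $\Ot(bkd)$, as stated. By \eqref{range} and $\kappa(V)\ge1$,
\begin{equation}\label{compare}
\frac12\,k^2d\frac\eta{\delta^2}\;\le\;k^2d\frac{\eta^2}{\delta^3}\;\le\;kd\frac\eta{\delta^2}\kappa(V)\cdot k\frac\eta\delta ,
\end{equation}
and the right-hand side is one of the terms of \eqref{general}. This proves Theorem \ref{main}. \qed

\medskip
The second bound of \cite{KLLP} follows without using any property of well-clusterable datasets, so we do not need their definition.

\begin{theorem}[q-means on well-clusterable data]\label{wc}
The running time in Theorem \ref{main} is also within \eqref{wellclustered}, whether or not $V$ is well-clusterable.
\end{theorem}

\begin{proof}
Since $\eta\ge1$, the middle term of \eqref{compare} is at most $k^2d\eta^{2.5}/\delta^3$.
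\end{proof}

\section{Data given by state preparation}\label{states}

We now allow only the access used for distance estimation in \cite[Section 4.1]{KLLP}. The norms $\norm{v_i}$ can be queried, and the unitary $\ket i\ket0\mapsto\ket i\ket{v_i}$ and its inverse can be applied, with a control, in time $\Ot(1)$. As in \cite{KLLP}, the algorithm keeps its centroids in the structure of Theorem \ref{qram}. We store the all-ones vector there as well.

We may assume $\norm{c_j}\le2\sqrt\eta$. This holds for initial centroids chosen among the data points, and a consistent iteration returns centroids of norm less than $\sqrt\eta+\delta/2\le2\sqrt\eta$.

\begin{theorem}[q-means from state preparation]\label{quantum}
With this access, and under the hypotheses of Section \ref{model}, a quantum algorithm outputs centroids consistent with $\delta$-$k$-means with probability at least $1-\Delta$, in time $\Ot(k^2d\eta^2/\delta^3)$ per iteration. Here $\Ot$ also hides powers of $\log(1/\Delta)$. This time is within \eqref{general} and \eqref{wellclustered}.
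\end{theorem}

\begin{proof}
We run Algorithm \ref{alg} with $b=b(\sqrt{d\eta},\Delta/2)$, and implement Steps 2 and 3 by the Hadamard test. For unit vectors $x,y\in\R^d$, this test prepares $(\ket0\ket x+\ket1\ket y)/\sqrt2$ and applies a Hadamard gate to the first qubit. If we measure both registers and write the first outcome as a sign $s$, with $s=+1$ for $\ket0$, we obtain $(s,a)\in\{\pm1\}\times[d]$ with probability
\begin{equation}\label{test}
\tfrac14(x_a+sy_a)^2 .
\end{equation}
In both steps we take $x=v_i/\norm{v_i}$.

\emph{Cluster assignment.} We estimate distances as in \cite{WKS,KLLP}, but for a single classical index $i$. If $c_j=0$ the distance is known. Otherwise take $y=c_j/\norm{c_j}$. By \eqref{test}, $q=\Pr[s=-1]=(1-\langle x,y\rangle)/2$, so
\[
\norm{v_i-c_j}^2=(\norm{v_i}-\norm{c_j})^2+4\norm{v_i}\norm{c_j}\,q .
\]
An estimate of $q$ within $\delta/(16\eta)$ therefore gives the square distance within $\delta/2$. Theorem \ref{ae} provides one with $P=\lceil32\pi\eta/\delta\rceil$. The median of $O(\log(2kN/\Delta))$ runs fails with probability at most $\Delta/(2kN)$, by Hoeffding's inequality. Let $\ell(i)$ be the index with the smallest estimated square distance. We store $\ell(i)$ in a search tree the first time $i$ is drawn in this iteration, and reuse it if $i$ is drawn again. The step costs $\Ot(k\eta/\delta)$.

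\emph{Readout.} Run the test once with $y=(1,\dots,1)/\sqrt d$ and put $X=s\sqrt d\,\norm{v_i}\,e_a$. This is the unbiased estimator of Chen, Gily\'en and de Wolf \cite[Section 3.2]{CGW} with a uniform reference state. It costs $\Ot(1)$ and satisfies $\norm X\le\sqrt{d\eta}$. By \eqref{test},
\[
\E[X\mid i]=\sqrt d\,\norm{v_i}\sum_a\frac{(x_a+y_a)^2-(x_a-y_a)^2}4\,e_a=v_i .
\]

\emph{Error.} The computations of the labels are independent of one another, of the sampled indices and of the readouts. The output would therefore have the same distribution if all $N$ labels were computed before the first round. With probability at least $1-\Delta/2$, all $kN$ square distances are then estimated within $\delta/2$, which makes $\ell$ admissible. Condition on such an $\ell$. The recorded pairs are now independent and identically distributed, with $\E[X\mid J=j]=m_j$ and, by Assumption \ref{balanced}, $\Pr[J=j]\ge\alpha/k$. By Lemma \ref{averages} with $R=\sqrt{d\eta}$, the output is consistent except with a further probability $\Delta/2$.

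\emph{Time.} There are $b=\Ot(kd\eta/\delta^2)$ rounds, each of cost $\Ot(k\eta/\delta)$. Every $X$ has one nonzero entry, so computing and storing the new centroids costs $\Ot(b+kd)$. By \eqref{range} the total is $\Ot(k^2d\eta^2/\delta^3)$. This is the middle term of \eqref{compare}, which we have already bounded by \eqref{general} and \eqref{wellclustered}.
\end{proof}

\end{document}
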